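# The Price of Dropping the IMU in Stochastic SLAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax mean-square mapping error of simultaneous localization and mapping (SLAM) is determined, up to constant factors, when an inertial measurement unit (IMU) supplies two, one, or no exact reference directions. The vehicle moves arbitrarily and continuously observes $n$ static, labelled, uniformly non-collinear features in white noise of level $\sigma$. In all three cases it carries a gyro with a bounded unknown bias and white noise of bounded unknown covariance. For fixed $n\ge4$ and large $\sigma$, the worst-case time needed to build an accurate map grows as $\sigma^2$, $\sigma^4$, and $\sigma^6$, respectively. The full rates are uniform in the horizon, the noise levels, and the number of features. They are attained by an explicit fixed-horizon estimator, and no observer improves on them.

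## I. Introduction

A vehicle in an unknown environment has to build a map from measurements taken in its own moving frame. With low-cost sensors, many measurements must be combined, and this requires knowing how the vehicle turned between them. A gyro provides that information over short intervals only. Reference directions, such as gravity and the magnetic field, provide it indefinitely. As in [1], [2], the unit that measures these directions is called the IMU and is distinguished from the gyro.

SLAM has been treated with Gaussian filters [3], [4] and with nonlinear observers on the Lie group $\mathbb{SLAM}_n(3)$ [5], [6]. Hashim [2] proposed a stochastic filter that uses an IMU, and Tawhid, Ludher, and Hashim [1] proposed one that does not. Both papers conclude that their error signals are ultimately bounded. Both include feature noise in the measurement model but omit it from the error dynamics. These guarantees leave a basic question unasked: *how much longer does mapping take once the IMU is removed?*

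The closest results concern a signal observed under independent random group actions. At high noise, the sample complexity is governed by the degree of the invariant polynomials needed to identify the signal [7], [8]. This principle suggests the exponents four and six, and the use of invariants below comes from it. For a point cloud under random orthogonal matrices, Pumir, Singer, and Boumal [9] obtained the rate $(\sigma^2+\sigma^4)/N$ from $N$ samples. They identify mirror images and require the cloud to be far from planar. Fan et al. [10] analyse the likelihood with and without reflections, also at clouds of full rank. Dimension-dependent rates are known for planar rotations [11], and Markov dependence has been studied for signs [12] and shifts [13]. These results do not cover an arbitrary motion measured by a biased gyro. They also do not cover planar and nearly planar maps, which [1] permits and which turn out to be the hardest.

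This paper answers the question for static, labelled, always visible features and exact reference directions, under Assumptions 1 and 2 below. Let $T$ be the horizon, $\ell$ the size of the map, and $D$ the bound on the gyro noise covariance. Put

$$s=\frac{\sigma^2}{\ell^2T},\qquad \kappa=1+\frac{\sigma^2D}{n\ell^2}.$$

With $r$ reference directions and $n\ge4$, the minimax relative mean-square map error has order $\Psi_r$, where

$$\Psi_2=\min\{1,s\},\qquad \Psi_1=\min\{1,s\kappa\},\qquad \Psi_0=\min\Big\{1,\ s\kappa^2,\ \sqrt{s\kappa}+\frac{s\kappa^2}{n}\Big\}.\tag{1}$$

For $n=3$ the same holds with $\Psi_0:=\Psi_1$. Thus, for $n\ge4$ and long horizons, each direction removed costs one factor of $\kappa$. The term $s\kappa^2/n$ is the cost of distinguishing the map from its mirror image.

The upper bound integrates the gyro in the Itô sense, which removes the unknown covariance from the means of the invariants. The lower bound combines the erasure comparison of Polyanskiy and Wu [14] with a regeneration argument.

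Section II gives the model and the error criteria. Section III constructs the estimator and bounds its error. Section IV proves the matching lower bounds. Section V applies the results to the test map of [1], and Section VI concludes.

## II. Problem Formulation

| Notation | Meaning |
|---|---|
| $\mathbf I$, $\mathbf e_j$ | identity matrix, coordinate vectors |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$, $\lVert\cdot\rVert_*$ | Euclidean or operator, Frobenius, and nuclear norms |
| $\mathrm{sym}$, $\mathrm{skew}$ | symmetric and antisymmetric parts |
| $\mathsf I(\cdot\,;\cdot)$ | mutual information, in nats |
| $c$, $C$ | positive constants depending only on $\alpha$ in Assumption 1 |

### A. Preliminaries

Write $[x]_\times y=x\times y$. For $S\in\mathbb{SO}(3)$ with unit axis $\nu$, Rodrigues' formula gives

$$\mathbf I-\mathrm{sym}\,S=\tfrac12\mathrm{Tr}\{\mathbf I-S\}(\mathbf I-\nu\nu^\top),\qquad \|\mathbf I-S\|_F^2=2\,\mathrm{Tr}\{\mathbf I-S\}\le8.\tag{2}$$

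### B. Dynamics and Measurements

The attitude $R$, position $P$, and features $\mathrm p_1,\dots,\mathrm p_n$, with $n\ge3$, obey

$$\dot R=R[\Omega]_\times,\qquad \dot P=RV,\qquad \dot{\mathrm p}_i=0.$$

A *motion* is any initial pose together with any deterministic, bounded, measurable $\Omega$ and $V$. No bound on them is assumed known. The integrated gyro and feature measurements on $[0,T]$ are

$$d\Theta=(\Omega+b_\Omega)\,dt+\mathcal Q(t)\,d\beta,\qquad dY_i=R^\top(\mathrm p_i-P)\,dt+\sigma\,dw_i,$$

where $\beta,w_1,\dots,w_n$ are independent standard Brownian motions in $\mathbb R^3$. Feature biases are excluded, since a parked vehicle cannot separate them from the map.

The IMU reports $R^\top\mathbf e_j$ exactly for $1\le j\le r$, where $r\in\{0,1,2\}$. The quality of the translational velocity measurement is immaterial: the upper bounds do not use it, and the lower bounds hold even when it is exact.

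**Assumption 1.** Let $\bar{\mathrm p}$ be the centroid. The matrix $\frac1n\sum_i(\mathrm p_i-\bar{\mathrm p})(\mathrm p_i-\bar{\mathrm p})^\top$ has trace at most $\ell^2$ and second largest eigenvalue at least $\alpha\ell^2$, for a fixed $\alpha\in(0,1/4]$.

**Assumption 2.** The unknown deterministic matrix $\mathcal Q(t)$ satisfies $\mathcal Q\mathcal Q^\top\preceq D\mathbf I$. The unknown constant bias satisfies $\|b_\Omega\|\le1/\tau$, where $\tau=(D+n\ell^2/\sigma^2)^{-1}$.

Assumption 1 quantifies the non-collinearity required in [1]. The numbers $\sigma,\ell,D,T$ are known.

### C. Error Criteria

The map error is measured up to a rigid motion:

$$L=\frac1{n\ell^2}\min_{S\in\mathbb{SO}(3),\ z\in\mathbb R^3}\sum_{i=1}^n\|\hat{\mathrm p}_i-S\mathrm p_i-z\|^2 .$$

The error signals of [1] are $e_i=\hat{\mathrm p}_i-\tilde R\mathrm p_i-\tilde P$, with $\tilde R=\hat RR^\top$ and $\tilde P=\hat P-\tilde RP$. Since $\sum_i\|e_i\|^2\ge n\ell^2L$, lower bounds on $L$ apply to them too.

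### D. Normalized Stochastic Dynamics

Let $m=n-1$, and let $H\in\mathbb R^{n\times m}$ have orthonormal columns orthogonal to $(1,\dots,1)^\top$. Measure time in units of $\tau$, and set

$$X=\frac{\sqrt\tau}{\sigma}[\mathrm p_1,\dots,\mathrm p_n]H,\qquad Z=\frac{[Y_1,\dots,Y_n]H}{\sigma\sqrt\tau},\qquad \lambda=\frac1\kappa=\frac{n\ell^2\tau}{\sigma^2}.$$

Then, with $W$ a standard $3\times m$ Brownian motion,

$$dZ=R^\top X\,dt+dW,\qquad 0\le t\le T_*:=\frac T\tau=\frac{n}{s\lambda}.\tag{3}$$

In these units $\|b_\Omega\|\le1$ and $\mathcal Q\mathcal Q^\top\preceq(1-\lambda)\mathbf I$. The Gram matrix $G=X^\top X$ has trace at most $\lambda\le1$ and second eigenvalue at least $\alpha\lambda$. In particular,

$$\mathrm{Tr}\{X^\top(\mathbf I-\nu\nu^\top)X\}\ge\alpha\lambda\quad\text{for every unit vector }\nu.\tag{4}$$

Finally, $L=\rho(\hat X,X)^2/\lambda$, where $\rho(\hat X,X)=\min_{S\in\mathbb{SO}(3)}\|\hat X-SX\|_F$ is a pseudometric.

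## III. Stochastic Estimator Design

This section constructs an estimator with $\mathbb E[L]\le C\Psi_r$. Every estimate is projected at the end onto the ball $\|\hat X\|_F^2\le\lambda$. This does not increase $\rho$, and it ensures $\rho^2\le4\lambda$.

If $r=2$, the attitude is known, and $\hat X=T_*^{-1}\int R\,dZ$ gives $\mathbb E[L]\le\min\{4,3s\}$. If $r\le1$ and $s\kappa>1/12$, then $\Psi_r\ge1/12$ and $\hat X=0$ suffices.

Assume from now on that $r\le1$ and $s\kappa\le1/12$. Take two disjoint halves of the record, each made of $N=\lfloor T_*/6\rfloor$ blocks of length three. Then

$$N\ge T_*/12,\qquad \eta^2:=m/N\le12s\lambda\le\lambda^2.\tag{5}$$

For a trial bias $a\in\mathcal B=[-1,1]^3$, solve on each block the Itô equation

$$dA_t=A_t[d\Theta-a\,dt]_\times,$$

starting from $\mathbf I$, and put $A_{t,t'}=A_t^{-1}A_{t'}$. The solution is deliberately allowed to leave $\mathbb{SO}(3)$, because its mean is then a rotation.

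**Lemma 1.** On a block, $A_t$, $A_t^{-1}$, and their derivatives in $a\in\mathcal B$ of any fixed order are bounded by deterministic constants. For $t\le t'$,

$$\mathbb E[A_{t,t'}]=R_t^\top\Phi_{t,t'}R_{t'},$$

where $\Phi_{t,t'}\in\mathbb{SO}(3)$ is deterministic and equals $\mathbf I$ when $a=b_\Omega$.

**Proof.** With $\Sigma=\mathcal Q\mathcal Q^\top$, Itô's formula gives
$$d(AA^\top)=A(\mathrm{Tr}\{\Sigma\}\mathbf I-\Sigma)A^\top dt.$$
The middle factor has eigenvalues in $[0,2]$, so $\mathbf I\preceq AA^\top\preceq e^6\mathbf I$.

Let $A^0$ be the solution for $a=0$. Then $A=\Gamma A^0$, where $\Gamma$ solves the ordinary equation $\dot\Gamma=-\Gamma A^0[a]_\times(A^0)^{-1}$. Its coefficient is bounded and linear in $a$, which gives the derivative bounds.

The mean $\bar A$ of $A_{t,\cdot}$ solves $\dot{\bar A}=\bar A[\Omega+b_\Omega-a]_\times$. It is therefore a rotation, and it equals $R_t^\top R_{t'}$ when $a=b_\Omega$. ∎

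Let $t_1,t_2,t_3$ range over the first, second, and third unit intervals of a block. Abbreviate $A_{12}=A_{t_1,t_2}$, $dZ_1=dZ_{t_1}$, and so on. Define

$$G^a=\tfrac12\,\mathrm{sym}\Big(\iint dZ_1^\top A_{12}\,dZ_2+\iint dZ_2^\top A_{23}\,dZ_3\Big),$$

$$K^a(u,v,w)=\mathrm{Alt}\iiint\det\big[A_{12}^\top dZ_1u,\ dZ_2v,\ A_{23}\,dZ_3w\big].$$

Here $u,v,w\in\mathbb R^m$, and $\mathrm{Alt}$ is the signed average over their six permutations. When $r=1$, put $g=R^\top\mathbf e_1$ and also define

$$J^a=\tfrac12\,\mathrm{skew}\iint dZ_1^\top\big([g_{t_1}]_\times A_{12}+A_{12}[g_{t_2}]_\times\big)dZ_2 .$$

Since $A_{t,t'}=A_t^{-1}A_{t'}$, these statistics are finite sums of products of ordinary Itô integrals.

Denote their averages over one half of the record by $\bar G^a,\bar K^a,\bar J^a$. Choose measurably

$$\hat b\in\arg\max_{a\in\mathcal B}\mathrm{Tr}\{\bar G^a\},$$

and let $\hat G,\hat K,\hat J$ be the averages at $a=\hat b$. The next lemma does not require $\hat b$ to be close to $b_\Omega$.

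**Lemma 2.** Put $J=X^\top[\mathbf e_1]_\times X$. Then $\mathbb E\|\hat G-G\|^2\le C\eta^2$ and, for $r=1$, $\mathbb E\|\hat J-J\|^2\le C\eta^2$. Moreover, there is a random scalar $\gamma$ such that, for all fixed unit vectors $u,v,w$,

$$\mathbb E(\gamma-1)^2\le\frac{C\eta^2}{\lambda^2},\qquad \mathbb E\big(\hat K(u,v,w)-\gamma\det[Xu,Xv,Xw]\big)^2\le\frac CN .$$

**Proof.** *Means.* Let $\langle\cdot\rangle$ average over the blocks and over $t_1,t_2,t_3$. Put

$$E_1=\mathbf I-\Phi_{12}^\top,\qquad E_2=\mathbf I-\Phi_{23},\qquad \chi^a=\langle\mathrm{Tr}\,E_1+\mathrm{Tr}\,E_2\rangle.$$

The three intervals are disjoint and $W$ is independent of $\beta$. Lemma 1 therefore gives

$$G-\mathbb E\bar G^a=\tfrac12X^\top\langle\mathrm{sym}\,E_1+\mathrm{sym}\,E_2\rangle X\succeq0 .$$

Let $\Delta^a$ be the trace of this matrix. It vanishes at $a=b_\Omega$, and (2) and (4) imply

$$\|G-\mathbb E\bar G^a\|\le\Delta^a,\qquad \chi^a\le\frac{4\Delta^a}{\alpha\lambda}.\tag{6}$$

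The antisymmetric part of $[\mathbf e_1]_\times\Phi+\Phi[\mathbf e_1]_\times$ is obtained by replacing $\Phi$ with $\mathrm{sym}\,\Phi$. Hence

$$\|J-\mathbb E\bar J^a\|\le\lambda\chi^a\le C\Delta^a.\tag{7}$$

For fixed times, $A_{12}$ and $A_{23}$ are independent. Consequently,

$$\mathbb E\bar K^a(u,v,w)=\mathrm{Alt}\,\big\langle\det[\Phi_{12}^\top Xu,\ Xv,\ \Phi_{23}Xw]\big\rangle=\gamma^a\det[Xu,Xv,Xw],$$

because every alternating trilinear form on $\mathbb R^3$ is a multiple of the determinant. Evaluating the form on the coordinate basis gives

$$\begin{aligned}\gamma^a&=\tfrac16\big\langle\mathrm{Tr}\,\Phi_{12}\,\mathrm{Tr}\,\Phi_{23}-\mathrm{Tr}\{\Phi_{12}^\top\Phi_{23}\}\big\rangle\\&=1+\tfrac16\big\langle-2\,\mathrm{Tr}\,E_1-2\,\mathrm{Tr}\,E_2+\mathrm{Tr}\,E_1\,\mathrm{Tr}\,E_2-\mathrm{Tr}\{E_1E_2\}\big\rangle.\end{aligned}$$

By (2) and the Cauchy–Schwarz inequality,

$$|\gamma^a-1|\le\chi^a\le C\Delta^a/\lambda.\tag{8}$$

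*Fluctuations.* Fix $a$ and unit vectors $u,v,w$. Consider an integral $\int\phi^\top dZ\,u$ over a unit interval, where $\|\phi\|\le C$ and $\phi$ is deterministic given $\beta$. Given $\beta$, it is Gaussian with mean at most $C\|Xu\|\le C$ in absolute value and variance at most $C$. It is thus sub-Gaussian with bounded norm.

Each of $u^\top G^av$ and $u^\top J^av$ is a sum of boundedly many products of two such integrals, so it has bounded sub-exponential norm. Likewise, $K^a(u,v,w)$ involves products of three and has bounded variance.

Given $\beta$, the diagonal entries of $G^a$ are independent and have bounded variances. The absolute values of their conditional means sum to at most $C\|X\|_F^2$. Hence $\mathbb E(\mathrm{Tr}\,G^a)^2\le Cm$.

Different blocks are independent. Apply Bernstein's inequality with a $1/4$-net of the unit sphere, of size at most $9^m$ [15, Chs. 2 and 4]. Since $m\le N$, this gives the first bound below, and the same bound for $\bar J^a$. The other two follow by adding variances:

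$$\mathbb E\|\bar G^a-\mathbb E\bar G^a\|^2\le C\eta^2,\qquad \mathrm{Var}(\mathrm{Tr}\,\bar G^a)\le C\eta^2,\qquad \mathrm{Var}\big(\bar K^a(u,v,w)\big)\le C/N.\tag{9}$$

By Lemma 1, the statistics have versions smooth in $a$, and (9) also holds for their derivatives. Three applications of the fundamental theorem of calculus give, in any norm,

$$\sup_{\mathcal B}\|f\|^2\le C\sum_{\iota\in\{0,1\}^3}\int_{\mathcal B}\|\partial^\iota f\|^2\,da.$$

Thus all these mean-square deviation bounds hold with $\sup_{a\in\mathcal B}$ inside the expectation.

*Choice of the bias.* Since $\mathrm{Tr}\,\bar G^{\hat b}\ge\mathrm{Tr}\,\bar G^{b_\Omega}$,

$$0\le\Delta^{\hat b}\le2\sup_a\big|\mathrm{Tr}\{\bar G^a-\mathbb E\bar G^a\}\big|.$$

Therefore $\mathbb E(\Delta^{\hat b})^2\le C\eta^2$. The lemma follows from (6)–(9), with $\gamma=\gamma^{\hat b}$. ∎

Let $\hat G'$ come from the first half of the record, and let $\hat G,\hat K,\hat J$ come from the second. Let $u_1,u_2,\dots$ be orthonormal eigenvectors of $\hat G'$, in decreasing order of eigenvalue. Let $\varsigma_j$ be the square root of the positive part of the $j$th eigenvalue. Consider the following three estimators.

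**(A)** Put $U=[u_1,u_2]$, $\hat B=U^\top\hat GU$, and $\hat q_j=\hat K(u_1,u_2,\mathbf e_j)$ for $j\le m$. Output zero unless $\hat B\succ0$, in which case output

$$\hat X=\begin{bmatrix}\hat B^{-1/2}U^\top\hat G\\ (\det\hat B)^{-1/2}\,\hat q^\top\end{bmatrix}.$$

**(B)** For $n\ge4$, put $\check X=[\varsigma_1u_1,\varsigma_2u_2,\varsigma_3u_3]^\top$. Output $\check X$ if $\hat K(u_1,u_2,u_3)\ge0$, and $-\check X$ otherwise.

**(C)** For $r=1$, let $\hat x$ be the projection of the row $T_*^{-1}\int g^\top dZ$ onto the unit ball. Let $\hat\zeta$ be a complex row such that $\hat\zeta^*\hat\zeta$ is a best positive semidefinite approximation of rank at most one, in operator norm, to $\hat G-\hat x^\top\hat x-\mathrm i\hat J$. Output the matrix with rows $\hat x$, $\mathrm{Re}\,\hat\zeta$, and $\mathrm{Im}\,\hat\zeta$.

For $r=1$ use (C). For $r=0$ use (B) if $n\ge4$ and $\sqrt{s\kappa}+s\kappa^2/n<s\kappa^2$, and use (A) otherwise.

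**Theorem 1.** *Let $n\ge3$, $r\in\{0,1,2\}$, and $T>0$. Under Assumptions 1 and 2, the estimator above satisfies $\mathbb E[L]\le C\Psi_r$ for every motion.*

**Proof.** Only the case $r\le1$, $s\kappa\le1/12$ remains. Put $\epsilon=\|\hat G-G\|$ and $\epsilon'=\|\hat G'-G\|$. By Lemma 2, the conditions

$$\epsilon\le\alpha\lambda/4,\qquad \epsilon'\le\alpha\lambda/4,\qquad |\gamma-1|\le1/2\tag{10}$$

fail with probability at most $C\eta^2/\lambda^2$. Their failure contributes at most $C\eta^2/\lambda$ to $\mathbb E\rho^2$. By (5), this is within each of the bounds below.

*Estimator (A).* Under (10), Weyl's inequality gives $B:=U^\top GU\succeq\frac{\alpha\lambda}2\mathbf I$ and $\hat B\succeq\frac{\alpha\lambda}4\mathbf I$. The two columns of $XUB^{-1/2}$ are orthonormal. Complete them by their cross product to a rotation $S$. Then

$$S^\top X=\begin{bmatrix}B^{-1/2}U^\top G\\ (\det B)^{-1/2}\,q^\top\end{bmatrix},\qquad q_j=\det[Xu_1,Xu_2,X\mathbf e_j].$$

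On symmetric matrices with eigenvalues in $[\alpha\lambda/4,2\lambda]$, the maps $B\mapsto B^{-1/2}$ and $B\mapsto(\det B)^{-1/2}$ have Lipschitz constants $C\lambda^{-3/2}$ and $C\lambda^{-2}$. Also $\|U^\top G\|_F\le\lambda$ and $\|q\|\le\lambda^{3/2}$. Hence

$$\rho\le C\epsilon\lambda^{-1/2}+C\lambda^{-1}\|\hat q-q\|.$$

Lemma 2, applied conditionally on the first half, gives
$$\mathbb E\|\hat q-q\|^2\le2\lambda^3\,\mathbb E(\gamma-1)^2+Cm/N\le C\eta^2.$$
Thus $\mathbb E\rho^2\le C\eta^2/\lambda^2$, and $\mathbb E[L]\le Cs\kappa^2$.

If $n=3$, then $q=\hat q=0$, since alternating trilinear forms on $\mathbb R^2$ vanish. The bound then improves to $\mathbb E[L]\le Cs\kappa$.

*Estimator (B).* By Weyl's inequality, $\check G=\check X^\top\check X$ satisfies $\|\check G-G\|\le2\epsilon'$, and this difference has rank at most six. Choose an orthogonal matrix $O$ minimizing $h=\|\check X-OX\|_F$. Then

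$$h^2=\mathrm{Tr}\{\check G+G\}-2\|\check G^{1/2}G^{1/2}\|_*\le\|\check G^{1/2}-G^{1/2}\|_F^2\le\|\check G-G\|_*\le12\epsilon'.$$

The second inequality is the Powers–Størmer inequality for positive semidefinite matrices [16].

If (B) chooses the sign $\det O$, then $\rho\le h$. Otherwise $\rho\le h+2\varsigma_3$, because $\rho(\check X,-\check X)\le2\varsigma_3$. In particular, $\rho\le5h$ whenever $\varsigma_3\le2h$.

Suppose that $\varsigma_3>2h$. The matrix $OX[u_1,u_2,u_3]$ is within $h$ of $\mathrm{diag}(\varsigma_1,\varsigma_2,\varsigma_3)$, so the segment joining them contains no singular matrix. Under (10) one has $\varsigma_2^2\ge\alpha\lambda/2$, and therefore

$$\det O\cdot\det[Xu_1,Xu_2,Xu_3]\ge\varsigma_1\varsigma_2\varsigma_3/8\ge c\lambda\varsigma_3 .$$

Condition on the first half. By Lemma 2 and Chebyshev's inequality, the probability that (10) holds and the wrong sign is chosen is at most $C/(N\lambda^2\varsigma_3^2)$. In that event $\rho\le3\varsigma_3$. Altogether,

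$$\mathbb E\rho^2\le C\Big(\eta+\frac1{N\lambda^2}\Big),\qquad\text{so}\qquad \mathbb E[L]\le C\Big(\sqrt{s\kappa}+\frac{s\kappa^2}n\Big).$$

*Estimator (C).* Let $x,x',x''$ be the rows of $X$, and put $\zeta=x'+\mathrm ix''$. Then $\zeta^*\zeta=G-x^\top x-\mathrm iJ$, and $\|\zeta\|^2\ge\alpha\lambda$ by (4). Also $\mathbb E\|\hat x-x\|^2\le m/T_*\le\eta^2$. The matrix $\hat\zeta^*\hat\zeta-\zeta^*\zeta$ has rank at most two, so Lemma 2 gives

$$\mathbb E\|\hat\zeta^*\hat\zeta-\zeta^*\zeta\|_F^2\le C\eta^2.$$

With $y=\|\hat\zeta\|^2+\|\zeta\|^2$ and $z=|\hat\zeta\zeta^*|$,

$$\|\hat\zeta^*\hat\zeta-\zeta^*\zeta\|_F^2\ge\tfrac12(y+2z)(y-2z)\ge\tfrac12\alpha\lambda\min_\varphi\|\hat\zeta-e^{\mathrm i\varphi}\zeta\|^2 .$$

Multiplication of $\zeta$ by $e^{\mathrm i\varphi}$ is a rotation about $\mathbf e_1$. Hence $\mathbb E\rho^2\le C\eta^2/\lambda$, and $\mathbb E[L]\le Cs\kappa$. ∎

## IV. Limits on Every Observer

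This section shows that the rates (1) cannot be improved. The motion is drawn at random, independently of the noises, and the worst-case error is bounded below by the average error.

The vehicle hovers at the centroid of the features, with $b_\Omega=0$. The translational velocity and the mean of the $Y_i$ then carry no information.

For $r=2$, take $R\equiv\mathbf I$. For $r\le1$, suppose that $\kappa\ge2$ and take $\mathcal Q\mathcal Q^\top=\frac12\mathbf I$, which is then admissible. Let $\mathbb G=\mathbb{SO}(3)$ if $r=0$, and let $\mathbb G$ be the group of rotations about $\mathbf e_1$ if $r=1$.

Extend the record backwards to $M=\lceil T_*\rceil$ unit intervals, which can only help the observer. Let the initial attitude be uniform on $\mathbb G$. On the $k$th interval let $\Omega=\omega_k$, where the $\omega_k$ are independent, $\|\omega_k\|\le\pi$, and $\exp[\omega_k]_\times$ is uniform on $\mathbb G$. Any IMU output is constant, so the data reduce to $(\Theta,Z)$.

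Suppose that the $j$th column of $X$ has a deterministic length $\delta_j\le1$. In the *erasure experiment*, $\Theta$ is observed and $Z$ is withheld. Instead, independently for each interval and each $j$, the path $R^\top X\mathbf e_j$ on that interval is revealed exactly with probability $\delta_j^2$. The next lemma is the comparison principle of [14], specialized to this channel.

**Lemma 3.** Let $\xi$ be binary, with $(\xi,X,R,\Theta)$ independent of $W$. The erasure experiment carries at least as much mutual information about $\xi$ as $(\Theta,Z)$.

**Proof.** Consider one column on one interval, written $dz=f\,dt+dw$ with $\|f_t\|=\delta_j$. Let $z^t$ denote its past. For a bounded signal independent of the noise, Duncan's theorem [17] states that
$$\mathsf I(f;z)=\tfrac12\int\mathbb E\|f_t-\mathbb E[f_t|z^t]\|^2dt.$$
Subtracting the same identity conditioned on $\xi$ gives

$$\mathsf I(\xi;z)=\tfrac12\int_0^1\mathbb E\big\|\mathbb E[f_t|\xi,z^t]-\mathbb E[f_t|z^t]\big\|^2dt\le\delta_j^2\int_0^1\mathsf I(\xi;f\,|\,z^t)\,dt\le\delta_j^2\,\mathsf I(\xi;f).$$

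The first inequality is Pinsker's. The second uses $\mathsf I(\xi;f|z^t)=\mathsf I(\xi;f)-\mathsf I(\xi;z^t)$.

The same argument applies conditionally on all the other observations $\mathcal O$. Hence

$$\mathsf I(\xi;\mathcal O,z)\le\mathsf I(\xi;\mathcal O)+\delta_j^2\,\mathsf I(\xi;f\,|\,\mathcal O).$$

The right side is the information obtained when $z$ is replaced by its erasure version. Make these replacements one at a time. ∎

Next, the gyro record is decomposed by the splitting technique for Markov chains [18]. On interval $k$ it consists of its increment, which has law $\mathcal N(\omega_k,\frac12\mathbf I)$, and an independent Brownian bridge. The pointwise infimum of these Gaussian densities over $\|\omega_k\|\le\pi$ has a total mass $c_0>0$. The increment can therefore be generated by first tossing an independent coin that shows heads with probability $c_0$. On heads it is drawn from the normalized infimum, independently of $\omega_k$. On tails it is drawn from the normalized remainder.

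Call an interval a *cut* if its coin shows heads and nothing is revealed on it. Cuts occur independently, each with probability at least $c_0(1-\lambda)\ge c_0/2$. A *run* is a maximal sequence of consecutive intervals that are not cuts. The *pattern* is the list of all coins and reveal indicators.

The turn made during a cut is uniform on $\mathbb G$ and independent of the gyro record and of all other turns. This yields the following property.

**(P)** Given the pattern, the attitudes at the beginnings of the runs are independent and uniform on $\mathbb G$. They are jointly independent of $\Theta$ and of the $\omega_k$ outside the cuts.

**Lemma 4.** Let $\|X\|_F^2\le\lambda$, and let one column of $X$ be $\xi\delta\mathbf e_3$, where $\xi$ is an independent uniform sign. Let each other column be a fixed multiple of a coordinate vector. Let $\mu_j$ be the total squared length of the other columns parallel to $\mathbf e_j$. For the motions above,

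$$\mathsf I(\xi;\Theta,Z)\le CM\delta^2\times\begin{cases}\mu_1\mu_2+\mu_3,&r=0,\\ \mu_2+\mu_3,&r=1,\\ 1,&r=2.\end{cases}$$

**Proof.** For $r=2$, Duncan's theorem gives the bound $M\delta^2/2$. For $r\le1$, pass to the erasure experiment and disclose the pattern, which is independent of $\xi$.

By (P), multiplying the attitude throughout one run on the left by a fixed element of $\mathbb G$ preserves the law of the data. Consider a run that reveals the distinguished column.

- If all its other revealed columns are parallel to $\mathbf e_1$, the half turn $\mathrm{diag}(1,-1,-1)\in\mathbb G$ undoes a change of $\xi$ on that run.
- If $r=0$ and they are all parallel to $\mathbf e_2$, the half turn $\mathrm{diag}(-1,1,-1)$ does the same.

Call the run *informative* if neither case applies. If there is no informative run, the conditional law of the data does not depend on $\xi$. The information is therefore at most $\log2$ times the probability that an informative run exists.

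For $r=0$, an informative run reveals the distinguished column together with either another $\mathbf e_3$-column, or both an $\mathbf e_1$-column and an $\mathbf e_2$-column. In the latter case, let these reveals occur in intervals $k_0,k_1,k_2$. The remaining intervals between them must not be cuts. A union bound gives probability at most

$$\delta^2\mu_1\mu_2\sum_{k_0,k_1,k_2}(1-c_0/2)^{\max k_i-\min k_i-2}\le CM\delta^2\mu_1\mu_2 .$$

The same argument with two indices bounds the former case by $CM\delta^2\mu_3$. For $r=1$, an informative run reveals the distinguished column and another column parallel to $\mathbf e_2$ or $\mathbf e_3$. This gives $CM\delta^2(\mu_2+\mu_3)$. ∎

**Theorem 2.** *Let $n\ge3$, $r\in\{0,1,2\}$, and $T>0$. For every estimator there are a map satisfying Assumption 1 and a motion for which $\mathbb E[L]\ge c\Psi_r$. This holds even with exact translational velocity, zero bias, and a known constant covariance satisfying Assumption 2. Together with Theorem 1, it shows that the minimax error has order $\Psi_r$.*

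**Proof.** Shortening the record cannot reduce the minimax error, so assume $s\le1$. Then $M\le2T_*=2n/(s\lambda)$. If $\kappa<2$, all three rates have order $s$, and the bound for $r=2$ implies the others. Hence assume $\kappa\ge2$ when $r\le1$. Put $\mu=\lambda/3$.

*The case $n\ge4$.* The argument is Assouad's [19]. For $1\le d\le n-3$, $\xi\in\{\pm1\}^d$, and $\theta:=d\delta^2\le\mu$, define the admissible maps

$$X_\xi=\big[\sqrt\mu\,\mathbf e_1,\ \sqrt\mu\,\mathbf e_2,\ \xi_1\delta\mathbf e_3,\dots,\xi_d\delta\mathbf e_3,\ 0,\dots,0\big].$$

Then $X_\xi X_{\xi'}^\top=\mathrm{diag}(\mu,\mu,z)$ with $|z|\le\mu$. By (2), every rotation $S$ satisfies
$$(1-S_{11})+(1-S_{22})\ge1-S_{33}\ge0.$$
The identity is therefore an optimal alignment, and

$$\rho(X_\xi,X_{\xi'})^2=4\delta^2\,\#\{j:\xi_j\ne\xi_j'\}.$$

Draw $\xi$ uniformly, and let $X_{\hat\xi}$ be a member of the family nearest to $\hat X$. The triangle inequality gives
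$$\mathbb E\rho(\hat X,X_\xi)^2\ge\delta^2\sum_j\mathbb P\{\hat\xi_j\ne\xi_j\}.$$
Suppose that the information about each $\xi_j$, given the other signs, is at most $1/8$. By Pinsker's inequality each error probability is then at least $1/4$, so $\mathbb E[L]\ge\theta/(4\lambda)$.

Take $d=n-3\ge n/4$. Lemma 4 bounds this information by

$$\frac{C\theta}{s\lambda}\quad(r=2),\qquad \frac{C\theta}{s}\quad(r=1),\qquad \frac{C\theta(\lambda^2+\theta)}{s\lambda}\quad(r=0).$$

One may thus choose $\theta/\lambda$ to be a small constant times, respectively,

$$\min\{1,s\},\qquad \min\{1,s\kappa\},\qquad \min\{1,s\kappa^2,\sqrt{s\kappa}\}.$$

For $r=0$, take also $d=1$, so that the two maps are mirror images. Now $\mu_3=0$, and the information is at most $Cn\theta\lambda/s$. This permits $\theta/\lambda=c\min\{1,s\kappa^2/n\}$. The sum of the two lower bounds for $r=0$ is at least $c\Psi_0$, so the larger of them has the required order.

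*The case $n=3$.* Since $\Psi_0=\Psi_1$, it suffices to treat $r\ge1$. Take

$$X_\pm=[\sqrt\mu\,\mathbf e_3,\ \sqrt\mu\,\mathbf e_1\pm\delta\mathbf e_3],$$

which is admissible for $\delta^2\le\lambda/200$. The two Gram matrices differ by $2\delta\sqrt\mu$ in norm, and this difference is at most $2\sqrt\lambda\,\rho(X_+,X_-)$. Hence $\rho(X_+,X_-)\ge\delta/\sqrt3$.

Since $R^\top\mathbf e_1=\mathbf e_1$, the known drift $\sqrt\mu\,\mathbf e_1$ can be subtracted from the second column of $Z$. Lemma 4 then applies with $\mu_3=\mu$. It permits $\delta^2=c\lambda\Psi_r$, and the same testing argument finishes the proof. ∎

Theorem 1 shows that the map error tends to zero for every fixed $\kappa$. For large $\kappa$, this happens although the vehicle cannot be localized, even in a known map.

**Theorem 3.** *Let $r=0$, and fix any map satisfying Assumption 1. For every $T$ and every observer, including one that knows the map, there are a motion and a gyro satisfying Assumption 2 such that*

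$$\mathbb E\sum_{i=1}^n\|e_i(T)\|^2\ge\Big(1-\frac C\kappa\Big)\sum_{i=1}^n\|\mathrm p_i-\bar{\mathrm p}\|^2 .$$

**Proof.** Taking $C\ge2$, assume $\kappa\ge2$ and use the random motion above. Fix an entry of the final attitude $R_{T_*}$. Let $\xi$ be an auxiliary random sign whose conditional mean is that entry. It is uniform given the pattern.

In the erasure experiment, the final attitude is uniform and independent of the data unless the last interval belongs to a run containing a reveal. This follows in the same way as (P). The exceptional event has probability at most $\sum_{k\ge0}\lambda(1-c_0/2)^k\le C\lambda$.

Lemma 3 gives $\mathsf I(\xi;\Theta,Z)\le C\lambda$. Pinsker's inequality, summed over the nine entries, then yields
$$\mathbb E\big\|\mathbb E[R_{T_*}|\Theta,Z]\big\|_F^2\le C\lambda.$$
Every estimate of $R_{T_*}^\top X$ consequently has mean-square error at least $(1-C\lambda)\|X\|_F^2$. Since
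$$\hat R^\top e_i=\hat R^\top(\hat{\mathrm p}_i-\hat P)-R^\top(\mathrm p_i-P),$$
multiplying these columns by $H$ and restoring units gives the claim. ∎

## V. Example

Let $\varepsilon$ be below a sufficiently small constant. By Theorems 1 and 2, the worst-case time needed to reach $\mathbb E[L]\le\varepsilon$ has order $\sigma^2/(\ell^2\varepsilon)$ multiplied by the following factor.

| Reference directions | $n=3$ | $n\ge4$ |
|---|---|---|
| Two | $1$ | $1$ |
| One | $\kappa$ | $\kappa$ |
| None | $\kappa$ | $\min\{\kappa^2,\kappa/\varepsilon\}+\kappa^2/n$ |

The test map of [1] is the square with vertices $(\pm1.5,0,0)$ and $(0,\pm1.5,0)$, in metres. Raise one diagonal by $h\le1$ and lower the other by $h$. Take $\ell^2=27/8$ and

$$H=\Big[\tfrac1{\sqrt2}(1,-1,0,0)^\top,\ \tfrac1{\sqrt2}(0,0,1,-1)^\top,\ \tfrac12(1,1,-1,-1)^\top\Big].$$

The two choices of raised diagonal are then exactly the mirror pair in the proof of Theorem 2. With two reference directions, a time of order $\sigma^2/h^2$ suffices to decide between them. With none, for $\kappa\ge2$ and $T\ge\tau$, Lemma 4 shows that a worst-case error probability below $1/4$ requires $T\ge c\kappa^2\sigma^2/h^2$.

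The penalty is large only when the sensors are very weak. For this map, $\kappa=2$ corresponds to $\sigma^2D=13.5\ \mathrm m^2$. For instance, $\sigma=0.1\ \mathrm{m\,s^{1/2}}$ and $D=0.01\ \mathrm s^{-1}$ give $\kappa-1<10^{-5}$. In that regime, omitting the IMU as in [1] changes the best achievable worst-case map error by at most a constant factor.

## VI. Conclusion

Under Assumptions 1 and 2, the minimax mapping error with two, one, or no exact reference directions has been determined up to constants depending only on the non-collinearity margin. Dropping the IMU costs a bounded factor in mapping time exactly when $\sigma^2D/(n\ell^2)$ is bounded. When this ratio is large and there is no IMU, the vehicle cannot be localized in the worst case, yet the map can still be recovered at the rate (1).

The constants have not been optimized, and particular motions may allow faster mapping than the worst case. The estimator works on a fixed horizon and requires a three-dimensional search over the bias. Whether a recursive observer on $\mathbb{SLAM}_n(3)$ with a few auxiliary states attains the same rates remains open.
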